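# The Approximation Threshold of Fork Planning for Every Fixed Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork-decomposition heuristics rest on a theorem of Katz and Domshlak: cost-optimal planning is polynomial for tasks whose causal graph is a fork with a binary root. With three root values, the problem is known to be NP-hard in general. We classify all fixed roots, allowing arbitrary leaf domains and arbitrary nonnegative leaf costs. To each weighted root graph $R$ we assign a number $\alpha(R)\ge 1$, its *stretch*. Every ratio above $\alpha(R)$ is achieved in deterministic polynomial time, both by plans and by a databased admissible heuristic. Achieving any ratio below $\alpha(R)$ is NP-hard. The stretch equals 1 exactly when, after a simple normalization, every nontrivial strongly connected component of $R$ is a directed cycle. In that case, which includes all binary roots, optimal planning is polynomial. For all other roots there is no polynomial-time approximation scheme unless P = NP.

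## 1. Introduction

Admissible heuristics for cost-optimal planning are commonly obtained by solving a simplified version of the given task. In the *implicit abstractions* of Katz and Domshlak (2010), the simplified tasks may have exponentially many states, but they belong to a tractable fragment of planning. The best-performing heuristic in that work uses *forks*, in which one root variable preconditions the changes of otherwise independent leaves. Their Tractable Forks theorem (Theorem 4) solves forks with a binary root optimally in polynomial time, and their Theorem 7 turns the algorithm into a database. A larger root has to be collapsed to two values first.

Subsequent work has explored the surroundings of this fragment. Katz and Keyder (2012) showed that optimal planning is NP-hard for forks with a ternary root, while plan existence is polynomial for every constant root size. They also extended the binary case to certain semiforks and hourglasses. For unbounded roots, even plan existence is NP-complete (Domshlak & Dinitz, 2001). Tractability results for polytrees (Aghighi, Jonsson, & Ståhlberg, 2015; Bäckström, Jonsson, & Ordyniak, 2018) allow richer causal graphs, but bound the domains of all variables. For unrestricted leaves, these results tell neither which roots admit optimal planning nor how much accuracy must be lost on the others.

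We answer both questions for every fixed weighted root graph $R$. Specifically,

1. We show that optimal planning is polynomial if the nontrivial components of the normalized root graph are directed cycles. Otherwise it is NP-hard to approximate within some constant greater than 1.

2. We define the stretch $\alpha(R)$ by a game on $R$, and show that root walks built from periodic pieces of bounded period achieve every ratio above it. For a strongly connected root, the resulting admissible heuristic is evaluated in time $O(|V|\log d)$ per state, where $V$ is the set of variables and $d$ bounds the leaf domains.

3. We prove that every ratio below $\alpha(R)$ is NP-hard. Unless P = NP, no polynomial-time planner or admissible heuristic improves on the threshold reached by periodic walks, for any root.

For example, let the root be a vehicle on three locations joined by unit-cost roads. On a one-way ring, optimal planning is polynomial. On a two-way ring the threshold is $3/2$, and on a two-way path it is $2$.

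Periodic sequences are a classical way of approximating shortest common supersequences (see Jiang & Li, 1995). Our game is a relative of the stretch of random walks studied by Coppersmith, Doyle, Raghavan, and Snir (1993), from whom we take the name. The form of the result, with one algorithm matching an implicitly defined threshold throughout a family of problems, is familiar from Raghavendra (2008).

## 2. Preliminaries

We consider SAS$^+$ tasks $\Pi=\langle V,A,I,G,cost\rangle$ with nonnegative rational costs, and write $h^*(s)$ for the optimal plan cost from a state $s$. In a *fork* with root $r$, every action changes one variable. Actions changing $r$ have preconditions only on $r$. Actions changing a *leaf* $v\ne r$ have preconditions only on $v$ and $r$. We let $d\ge2$ bound the sizes of the leaf domains.

The *root graph* $R$ has the $q$ values of $r$ as nodes. It has an arc $(x,y)$, $x\neq y$, if some action changes $x$ to $y$, and $c(x,y)$ is the least cost of such an action. The class of forks with root graph $R$ is denoted by $\mathrm{FORK}(R)$. Unless stated otherwise, $R$ and its costs are fixed, and hidden constants may depend on $R$ and on the desired ratio.

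A *walk* $\sigma$ in $R$ is a sequence of values joined by arcs. It has $|\sigma|$ arcs and cost $c(\sigma)$. Let $g_v(\vartheta,\sigma)$ be the least cost of a sequence of $v$-changing actions that leads from $\vartheta$ to $G[v]$ and whose root preconditions, with consecutive repetitions merged, form a subsequence of $\sigma$. This value is $0$ if $G[v]$ is unspecified, and $\infty$ if there is no such sequence. As Katz and Domshlak observed, the leaves are independent given the root's walk, so

$$h^*(s)=\min_\sigma\Big[c(\sigma)+\sum_{v\ne r}g_v(s[v],\sigma)\Big].\tag{1}$$

Here $\sigma$ starts at $s[r]$ and ends at $G[r]$, if the latter is specified.

A walk $\tau$ *covers* $\sigma$ if they have the same endpoints and every subsequence of $\sigma$ with at most $d$ values is a subsequence of $\tau$. A leaf never needs to repeat a value, so in that case $g_v(\vartheta,\tau)\le g_v(\vartheta,\sigma)$.

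We normalize $R$ in two steps.

- Contract every maximal set of values that are mutually reachable at zero cost. Such a set can be toured for free on each visit, so identifying its values preserves Eq. 1. Conversely, a task over the contracted graph becomes an equivalent task over $R$ by choosing a representative of each set.
- Repeatedly delete an arc if another path between its endpoints costs no more. Substituting that path for the arc gives a covering walk, so Eq. 1 is again preserved.

Tasks and plans translate in both directions in polynomial time. We call the resulting graph *reduced*, and assume from now on that $R$ is reduced. Thus every cycle has positive cost, and every arc is strictly cheaper than any other walk between its endpoints. By scaling, we assume that each cycle costs at least 1. Any $q$ consecutive arcs of a walk contain a cycle, and hence

$$|\sigma|\le q\,(c(\sigma)+1).\tag{2}$$

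A *component* is a strongly connected component. It is *nontrivial* if it has at least two values.

We use Azuma's inequality in the following form. If $\xi_1,\dots,\xi_k$ are bounded in absolute value by a constant, and each has conditional mean at least $a$ given the past, then $\Pr[\sum_i\xi_i<(a-\eta)k]\le e^{-\kappa k}$. Here $\kappa>0$ depends only on $\eta>0$ and the bound.

## 3. Stretch and Periodic Walks

Fix a nontrivial component $C$ and a base value $o\in C$. A *loop* is a walk from $o$ to $o$ with at least one arc, and a *stream* is an infinite walk in $C$ starting at $o$. The *word* of a walk is its sequence of values with the first one omitted. We identify loops and streams with their words, so loops can be concatenated.

Fix a loop $Z$ that visits all of $C$, and put $\Delta=c(Z)$. Any two values of $C$, equal or not, are joined by a nonempty walk of cost at most $\Delta$. In particular, every arc of $C$ costs at most $\Delta$.

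For a loop $w$ and a stream $X$, let $T(w,X)$ be the cost of the shortest prefix of $X$ having $w$ as a subsequence, or $\infty$ if there is none.

**Definition 1** *The* **stretch** *of $C$ is*

$$\alpha(C)=\sup_\mu\ \inf_X\ \frac{\mathbb E_{w\sim\mu}\,T(w,X)}{\mathbb E_{w\sim\mu}\,c(w)},$$

*where $\mu$ ranges over finitely supported distributions on loops and $X$ over streams. The stretch $\alpha(R)$ is the maximum over the nontrivial components, or 1 if there are none.*

Matching $w$ greedily cuts a prefix of $X$ into pieces, one for each arc $(x,y)$ of $w$, and that piece is a walk from $x$ to $y$. Thus $T(w,X)\ge c(w)$ and $\alpha(C)\ge1$. The stream $ZZ\cdots$ and Eq. 2 show that $\alpha(C)\le 2q\Delta$. We can now state the main result.

**Theorem 1 (Fork Threshold)** *Let $R$ be a fixed reduced root graph.*

1. *If every nontrivial component of $R$ is a simple directed cycle, then $\alpha(R)=1$ and cost-optimal planning for $\mathrm{FORK}(R)$ is polynomial. Otherwise $\alpha(R)>1$.*
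2. *For every fixed $\rho>\alpha(R)$, there is a deterministic polynomial-time algorithm that finds, for each solvable task in $\mathrm{FORK}(R)$, a plan of cost at most $\rho h^*(I)$. There is also a polynomial-time heuristic $h$ with $h^*/\rho\le h\le h^*$.*
3. *For every fixed $\rho$ with $1\le\rho<\alpha(R)$, it is NP-hard, given a task in $\mathrm{FORK}(R)$ and a number $B$, to distinguish $h^*(I)\le B$ from $h^*(I)>\rho B$. Hence neither guarantee of part 2 is attainable for such $\rho$ unless P = NP.*

Parts 1 and 2 follow from Theorems 2 and 4 below, and part 3 is proved in Section 5. It suffices throughout to treat rational $\rho$.

**Theorem 2 (Unit Stretch)** *$\alpha(C)=1$ if and only if $C$ is a simple directed cycle.*

**Proof:** On a cycle there is only one stream, and every loop is a prefix of it.

Otherwise some value $x$ has two outgoing arcs $(x,y)$ and $(x,y')$ in $C$. By reducedness and Eq. 2, there is an $\eta>0$ such that each of these arcs is cheaper by at least $\eta$ than every other walk between its endpoints. Let $\mu$ be uniform on two loops that follow the same path to $x$ and then take $(x,y)$ and $(x,y')$, respectively. After matching the common path, a stream continues along at most one of the two arcs. Hence $\mathbb E\,T(w,X)\ge\mathbb E\,c(w)+\eta/2$ for every $X$. □

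In Definition 1 the stream may depend on $\mu$, whereas an algorithm needs walks that are good against everything. To exchange the quantifiers, we measure progress within a given budget. For an infinite walk $Y$ in $C$, with any starting value, and a finite walk $W$ from $o$, let $\mathrm{prog}(Y,W)$ be the cost of the longest prefix of $Y$ whose word is a subsequence of the word of $W$.

**Lemma 1** *Let $\beta,L>0$ and $a\ge0$. Suppose that a finitely supported distribution on infinite walks $Y$ in $C$ satisfies $\mathbb E\,\mathrm{prog}(Y,W)\le(c(W)+a)/\beta$ for all loops $W$ of cost at most $\beta L+\Delta$. Then*

$$\alpha(C)\ge\frac{\beta L-2\Delta-2a}{L+6\Delta}.$$

**Proof:** For $0<\ell\le L$, take the shortest prefix of $Y$ of cost at least $\ell$. Extend it at both ends to a loop $w_\ell$ of cost at most $\ell+3\Delta$. Drawing $Y$ and a uniform $\ell$ gives a finitely supported distribution on loops, with mean cost at most $L/2+3\Delta$.

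Fix a stream $X$, and let $p(t)$ be the progress of $Y$ on the longest prefix of $X$ of cost at most $t$. This prefix extends to a loop of cost at most $t+\Delta$, so $\mathbb E\,p(t)\le(t+\Delta+a)/\beta$ for $t\le\beta L$.

Every point $(\ell,t)$ of $(0,L]\times[0,\beta L]$ satisfies $t<T(w_\ell,X)$ or $\ell\le p(t)$. Comparing areas, as in Young's inequality, we get

$$\beta L^2\le\int_0^LT(w_\ell,X)\,d\ell+\int_0^{\beta L}p(t)\,dt.$$

The last integral has expectation at most $\beta L^2/2+(\Delta+a)L$. The mean of $T(w_\ell,X)$ is therefore at least $\beta L/2-\Delta-a$. □

**Lemma 2** *For every $\beta>\alpha(C)$ there is a finitely supported distribution $\nu$ on loops such that, for every infinite walk $Y$ in $C$,*

$$\mathbb E_{W\sim\nu}\big[\beta\,\mathrm{prog}(Y,W)-c(W)\big]\ge0.$$

**Proof:** Choose $L$ with $(\beta L-2\Delta)/(L+6\Delta)>\alpha(C)$. Consider the game with payoff $\beta\,\mathrm{prog}(Y,W)-c(W)$, where $W$ is a loop of cost at most $\beta L+\Delta$. By Eq. 2 there are finitely many such loops, and only a bounded prefix of $Y$ matters. The game is thus finite. If $\nu$ does not exist, the minimax theorem gives a distribution on $Y$ with negative expected payoff for every $W$. This contradicts Lemma 1 with $a=0$. □

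**Theorem 3 (Periodic Walks)** *For every $\varepsilon>0$ there are a finite set $\mathcal P$ of loops and a constant $B_0$ with the following property. The word of every finite walk $w$ in $C$ is a subsequence of a power $P^j$, for some $P\in\mathcal P$ and $j\geq 1$ with*

$$j\,c(P)\le(\alpha(C)+\varepsilon)\,c(w)+B_0.$$

**Proof:** Choose $\beta>\alpha(C)$ and $0<\eta<1/2$ such that $\beta/(1-2\eta)+\eta\le\alpha(C)+\varepsilon$, and take $\nu$ from Lemma 2. For a large constant $k\ge\Delta/\eta$, let $P=W_1\cdots W_kZ$, where the $W_i$ are drawn independently from $\nu$. Let $\mathcal P$ be the set of possible outcomes. Each of them satisfies $k\le c(P)=O(k)$.

We may assume $|w|\ge1$. Extend $w$ to an infinite walk in $C$. For a position $0\le m<|w|$, greedily match the values after position $m$ into $P$. Let $\xi_i$ be $\beta$ times the cost of the arcs whose end values are matched within $W_i$, minus $c(W_i)$. These variables are bounded, and by Lemma 2 their conditional means are nonnegative.

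Call $m$ *bad* if $\sum_i\xi_i<-\eta k$. By Azuma's inequality this has probability at most $e^{-\kappa k}$. We can therefore fix a $P\in\mathcal P$ with at most $|w|e^{-\kappa k}$ bad positions. Starting from any other position, $P$ matches arcs of total cost at least

$$\frac{c(P)-\Delta-\eta k}{\beta}\ \ge\ \frac{(1-2\eta)\,c(P)}{\beta}.$$

Now greedily match the word of $w$ into $PP\cdots$. Because of $Z$, every copy of $P$ matches at least one value, so different copies start at different positions of $w$. We account for the copies in three groups.

- The last copy costs $O(k)$.
- The other copies that start at positions that are not bad cost at most $\beta c(w)/(1-2\eta)$ in total.
- The remaining copies cost at most $|w|e^{-\kappa k}\cdot O(k)$. By Eq. 2, this is at most $\eta(c(w)+1)$ if $k$ is large enough.

Adding the three bounds proves the claim. □

## 4. Databased Fork Heuristics

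For a binary root, Katz and Domshlak try the prefixes of one alternating sequence and tabulate the leaf costs for each prefix. Theorem 3 supplies the sequences that play this role for a general root. Let $m$ be the largest number of nontrivial components met by a walk in $R$.

**Theorem 4 (Fork Databases)** *Suppose that either*

- *$\rho>\alpha(R)$ is fixed and $f=(\log_2 d)^m$, or*
- *all nontrivial components of $R$ are simple directed cycles, $\rho=1$, and $f=d^m$.*

*For each task in $\mathrm{FORK}(R)$, a database with $O(fd|V|)$ entries can be built in polynomial time. From it, a heuristic $h$ with $h^*/\rho\le h\le h^*$ is evaluated with $O(f|V|)$ arithmetic operations per state. If $h(s)<\infty$, a plan from $s$ of cost at most $\rho h(s)$ is found in polynomial time.*

**Proof:** We construct a family $\mathcal F$ of $O(f)$ walks, each with $O(d)$ arcs, such that every walk $w$ is covered by a member of cost at most $\rho c(w)$.

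First consider walks from $x$ to $y$ inside a nontrivial component $C$. In the case $\rho=1$, take the $d+1$ such walks with fewer than $(d+1)|C|$ arcs. The longest of them contains $d$ full rounds of the cycle, so it covers all longer ones at no greater cost.

In the case $\rho>\alpha(R)$, choose $\varepsilon,\eta>0$ with $(1+\eta)(\alpha(C)+\varepsilon)<\rho$, and apply Theorem 3. Let $\pi$ lead from $x$ to $o$ and $\pi'$ from $o$ to $y$, each at cost at most $\Delta$. Take the following $O(\log d)$ walks:

(i) the walk $\pi Z^d\pi'$;

(ii) all walks from $x$ to $y$ of cost at most a large constant $B_1$;

(iii) all walks $\pi P^j\pi'$ of cost at most $\rho(d+2)\Delta$, where $P\in\mathcal P$ and $j=\lceil(1+\eta)^i\rceil$ for an integer $i\geq0$.

If $c(w)\ge(d+2)\Delta$, the walk (i) covers $w$ at no greater cost. If $c(w)\le B_1$, then $w$ itself is in (ii). Otherwise, take the power given by Theorem 3 and round its exponent up to the form in (iii). We obtain a covering walk of cost at most

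$$(1+\eta)\big((\alpha(C)+\varepsilon)c(w)+B_0\big)+c(P)+2\Delta.$$

For large $B_1$ this is at most $\rho c(w)$, and then the walk belongs to (iii).

An arbitrary walk consists of pieces in distinct components, joined by single arcs. Covering each piece covers the whole walk. We therefore let $\mathcal F$ consist of all such combinations of the walks above, with trivial components contributing their single value. This family has $O(f)$ members, and Eq. 2 bounds their lengths.

The database stores $c(\sigma)$ and $g_v(\vartheta,\sigma)$ for all $\sigma\in\mathcal F$, leaves $v$, and values $\vartheta$. The latter numbers are shortest-path distances in a graph whose nodes are pairs of a value of $v$ and a position of $\sigma$. Put

$$h(s)=\min_{\sigma}\Big[\frac{c(\sigma)}{\rho}+\sum_{v\ne r}g_v(s[v],\sigma)\Big],$$

where $\sigma\in\mathcal F$ has endpoints as in Eq. 1. Covering an optimal root walk shows that $h(s)\le h^*(s)$. Conversely, a minimizing $\sigma$ and its leaf paths form a plan of cost at most $\rho h(s)$. □

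For a binary root, the exact case recovers the per-state time $O(d|V|)$ and the space $O(d^2|V|)$ of Katz and Domshlak. The exact case also allows $R$ and its costs to be part of the input, provided that the total number $k$ of components is bounded, since then $|\mathcal F|\le k\,(q^2(d+1))^k$. In particular, it handles a one-way ring of any length.

## 5. Formal Analysis: A Matching Lower Bound

We now prove part 3 of Theorem 1. Fix a component $C$ and rationals $1\le\rho<\rho_0<\alpha(C)$. We first construct many loops of which only a few fit into any one cheap walk. We then nest a constraint satisfaction problem inside itself a constant number of times, and encode it with these loops. If the constraints are far from satisfiable, each level of nesting multiplies the number of loops that a cheap root walk must carry at once.

### 5.1 Codes

Short, greedily constructed code words that carry their own index are a standard device in coding against insertions and deletions (Schulman & Zuckerman, 1999). We need a version that reaches the stretch of $C$.

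**Lemma 3** *There is a constant $L$ such that, for every large $M$, one can compute in time polynomial in $M$ a rational $\ell=\Theta(\log M)$ and loops $u_1,\dots,u_M$ with the following properties. Each $u_i$ costs at most $\ell$. Each walk in $C$ of cost at most $\rho_0\ell$ has $u_i$ as a subsequence for at most $L$ indices $i$.*

**Proof:** Choose $\mu$ with $\tau:=\inf_X\mathbb E\,T(w,X)>\rho_0\,\mathbb E\,c(w)$, and a rational $\lambda>\mathbb E\,c(w)$ with $\rho_0\lambda<\tau$. Let $H$ be $\tau$ divided by the least positive probability in $\mu$. Then $\mathbb E\min(T(w,X),H)\ge\tau$ for every $X$, because a single truncated term already contributes $\tau$.

Let $u=w_1\cdots w_k$ consist of independent draws from $\mu$, and fix a walk $\sigma$ in $C$ of cost at most $\rho_0\lambda k$. Precede $\sigma$ by a nonempty walk from $o$ of cost at most $\Delta$. Follow it by a return to $o$ and by $ZZ\cdots$. Match $u$ greedily into this stream.

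The matching of each $w_i$ ends at $o$, so what remains is again a stream. The costs of matching the $w_i$, truncated at $H$, thus have conditional means at least $\tau$. If $u$ is a subsequence of $\sigma$, these costs sum to at most $\rho_0\lambda k+\Delta$. By Azuma's inequality, this has probability at most $e^{-\kappa k}$ for large $k$, where $\kappa>0$ does not depend on $\sigma$.

Take $k=\Theta(\log M)$ with $2e^{-\kappa k}\le M^{-2}$, and put $\ell=\lambda k$. By the law of large numbers, $c(u)\le\ell$ has probability at least $1/2$. Conditioned on this event, $u$ is a subsequence of $\sigma$ with probability at most $M^{-2}$.

Let $\mathcal W$ be the set of walks in $C$ of cost at most $\rho_0\ell$. By Eq. 2, $|\mathcal W|=M^{O(1)}$. We choose the loops one at a time, tracking $\Psi=\sum_{\sigma\in\mathcal W}M^{n(\sigma)}$, where $n(\sigma)$ counts the choices so far that are subsequences of $\sigma$. Adding a conditioned random $u$ multiplies $\Psi$ by at most $1+1/M$ in expectation. There are $M^{O(1)}$ candidates, so one that does at least as well can be found by enumeration. After $M$ choices we have $\Psi\le e|\mathcal W|$, and so $n(\sigma)\le\log_M(e|\mathcal W|)=O(1)$. □

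### 5.2 Tests

We use the hardness of Label Cover, which follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998); see Feige (1998) for the regular form. An instance is a biregular bipartite graph with sides $U,U'$ and a relation on an alphabet $\Gamma$ for each edge. For every $\zeta>0$ there is a finite $\Gamma$ for which it is NP-hard to distinguish two cases: some labeling of the vertices satisfies all edges, or every labeling satisfies at most a fraction $\zeta$ of them.

The following product construction makes the constraints effective on every dense subset.

**Lemma 4** *For all $\delta,p\in(0,1)$ and every positive integer $b$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input consists of $n$ items and a nonempty multiset $\mathcal T$ of tests, each a predicate on the $\Sigma$-labels of constantly many items. One must distinguish these cases.*

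*(Y) Some labeling satisfies all tests.*

*(N) For every set $S$ of at least $\delta n$ items and all lists $\Lambda_x\subseteq\Sigma$, $x\in S$, of size at most $b$, at most a fraction $p$ of the tests can be satisfied by a labeling that respects the lists. The labeling may depend on the test.*

**Proof:** Choose $m$ and $\zeta$ with $1/m+b^2\zeta\le\delta^2/2$. The items are the tuples in $U^m\times U'^m$, and $\Sigma=\Gamma^{2m}$.

A *basic test* is generated by a uniform index $j\le m$, a uniform edge $(u,u')$, and two items $x,y$. The $j$-th $U$-entry of $x$ is $u$, the $j$-th $U'$-entry of $y$ is $u'$, and all their other entries are independent and uniform. The test checks the edge relation on the two corresponding entries of the labels. A satisfying Label Cover labeling, applied entrywise, passes all basic tests.

Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges. Fix $S$ and its lists, which we may assume nonempty. Let $f_j(u)$ and $f'_j(u')$ be the probabilities that a uniform item lies in $S$, conditioned on the respective entry. After centering, these $2m$ functions are mutually orthogonal projections of the indicator of $S$, so their variances sum to at most 1. By biregularity, the endpoints of a uniform edge are uniform. Hence

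$$\Pr[x,y\in S]=\mathbb E\big[f_j(u)f_j'(u')\big]\ge\delta^2-\frac1m\sum_j\frac{\operatorname{Var}f_j+\operatorname{Var}f_j'}2\ge\delta^2-\frac1m.$$

For each $j$, the probability that $x,y\in S$ and their lists contain a pair passing the test is at most $b^2\zeta$. To see this, label each Label Cover vertex independently as follows. Draw an item that has this vertex in the $j$-th entry of its side. If the item lies in $S$, draw a label from its list and read off that entry; otherwise use any label. The expected fraction of satisfied edges is at least $b^{-2}$ times the probability in question.

Thus at least a fraction $\delta^2/2$ of the basic tests cannot be satisfied within the lists. Let $\mathcal T$ consist of the conjunctions of all $t$-tuples of basic tests, where $t$ is a constant with $(1-\delta^2/2)^t\le p$. □

### 5.3 The Reduction

Take $L$ from Lemma 3. Choose a constant $K$ so large that, with $\gamma=(\rho_0-\rho)/(3K+2)$,

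$$(2/3)^K L\rho_0^3<\gamma^3.\tag{3}$$

Apply Lemma 4 with

$$\delta=\frac{\gamma}{2\rho_0},\qquad b=\Big\lceil\frac{2\rho_0}{\gamma}\Big\rceil,\qquad p=\frac{\gamma^2}{6\rho_0^2}.$$

We may assume that each individual test is satisfiable, since otherwise case (Y) is ruled out immediately. Number the items $1,\dots,n$, and create $N=nb$ *slots*. Item $x$ owns the slots $(x-1)b+1,\dots,xb$.

An *address of height $k$*, for $0\le k\le K$, is a sequence of $K-k$ pairs $(i,a)$, each consisting of a slot and a label. Appending a pair to $z$ gives its *child* $z(i,a)$. There are polynomially many addresses $z$ of height 0. By Lemma 3, we assign to each of them its own loop $u_z$ of cost at most $\ell$.

For an address $z$ of height $k$ and tests $t_1,\dots,t_k$, define a set of loops $\mathcal L(z;t_1,\dots,t_k)$. At height 0 it is $\{u_z\}$. At height $k\ge1$ it consists of all concatenations obtained in two steps.

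1. Choose a labeling that satisfies $t_k$, and let $a_i$ be the label of the owner of slot $i$.
2. For $i=1,\dots,N$ in order, choose a member of $\mathcal L(z(i,a_i);t_1,\dots,t_{k-1})$.

For each $\mathbf t\in\mathcal T^K$, the set $\mathcal L(\emptyset;\mathbf t)$ is accepted by an acyclic nondeterministic automaton of polynomial size, with one initial and one final state. Its state records the current address of height 0 and the position in that address's loop. For each $k$, it also records the labels currently chosen for the constantly many items read by $t_k$.

The planning task has one leaf for each $\mathbf t$, whose values are the states of this automaton. A transition reading $x$ becomes a zero-cost action with root precondition $x$. The leaf must move from the initial state to the final state. The root starts and must end at $o$, so its walk stays in $C$. By Eq. 1, $h^*(I)$ is the least cost of a loop that contains, as a subsequence, a member of every $\mathcal L(\emptyset;\mathbf t)$.

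Put $B=N^K\ell$. In case (Y), use the satisfying labeling at every address. The resulting loop belongs to all the sets, so $h^*(I)\le B$.

### 5.4 Soundness

Assume case (N), and suppose that a plan has a root walk $\sigma$ with $c(\sigma)\le\rho B$. The *time* of a position in $\sigma$ is the cost of the prefix ending there, divided by $\ell$. For an interval $J$, let $\sigma(J)$ be the part of the word of $\sigma$ whose times lie in $J$. Below, "contains" always refers to subsequences.

Put $\rho_k=\rho_0-3k\gamma$, so that $\rho_K=\rho+2\gamma$. A *$k$-window* is a nonempty interval $[t,t')\subseteq[0,\infty)$ of length at most $\rho_kN^k$ whose endpoints are multiples of $\gamma N^k$. Given $t_1,\dots,t_k$, the *saving* of an address $z$ of height $k$ in a $k$-window $J$ is

$$\mathrm{sav}(z,J)=\begin{cases}\rho_kN^k-|J|,&\sigma(J)\text{ contains a member of }\mathcal L(z;t_1,\dots,t_k),\\0,&\text{otherwise.}\end{cases}$$

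For any interval $J$, the *capacity* $\mathrm{cap}(z,J)$ is the largest total saving of $z$ over pairwise disjoint $k$-windows inside $J$. For $k\geq1$, put

$$\mathrm{cap}^-(z,J)=\sum_{i,a}\mathrm{cap}(z(i,a),J).$$

This quantity does not depend on $t_k$, and it is superadditive over disjoint intervals.

**Lemma 5** *Fix $k\ge1$, an address $z$ of height $k$, tests $t_1,\dots,t_{k-1}$, and a $k$-window $J$. Then $\mathrm{sav}(z,J)\le\mathrm{cap}^-(z,J)$ for every $t_k$. For all but a fraction $p$ of the tests $t_k$, we have $\mathrm{sav}(z,J)\le\frac12\mathrm{cap}^-(z,J)$.*

**Proof:** Measure times and savings in units of $N^{k-1}$. Put $g=\rho_kN-|J|$ and $\theta=\rho_k+\gamma=\rho_{k-1}-2\gamma$.

A *run* consists of arbitrary labels $a_1,\dots,a_N$ and a division of a prefix of $\sigma(J)$ into $N$ consecutive segments, the $i$-th of which contains a member of $\mathcal L(z(i,a_i);t_1,\dots,t_{k-1})$. The saving is $g$ if some run takes its labels from a labeling satisfying $t_k$, and it is 0 otherwise. We may assume that a run exists.

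For a run, let $T_0$ be the left endpoint of $J$, and let $T_i$ be the time of the last position of segment $i$. Put $s_i=\theta-(T_i-T_{i-1})$ and $S_i=s_1+\dots+s_i$. Then

$$S_N\ge\theta N-|J|=g+\gamma N.\tag{4}$$

Let $J_i$ be the smallest interval $[t,t')$ that contains $[T_{i-1},T_i]$ and has endpoints in $\gamma\mathbb Z$. It lies in $J$, and its length is at most $\rho_{k-1}-s_i$. So if $s_i>0$, then $J_i$ is a $(k-1)$-window in which $z(i,a_i)$ saves at least $s_i$.

The *greedy run* ends each successive segment at the earliest position possible, over all choices of its label. We mark its quantities with a star. By induction, its segments end no later than those of any other run. Hence it exists, and $S_i\le S_i^*$ for every run.

Say that a run *shares* slot $i$ if

$$s_i>0,\qquad s_i^*>0,\qquad a_i=a_i^*,\qquad J_i\cap J_i^*\ne\emptyset.$$

Let $e_i$ be the maximum of 0 and the values $s_i$ over all runs that do not share slot $i$. Put $E_i=e_1+\dots+e_i$. If both $s_i^*$ and $e_i$ are positive, they are witnessed by different labels or by disjoint windows. In all cases, therefore, $\sum_a\mathrm{cap}(z(i,a),J)\ge s_i^*+e_i$. By Eq. 4,

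$$\mathrm{cap}^-(z,J)\ge g+E_N.$$

This proves the first claim, and also the second if $E_N\ge g$. Assume from now on that $E_N<g$.

Put $D_i=S_i^*-E_i$. Then $D_0=0$, $D_N>\gamma N$, and $D_i-D_{i-1}\le\theta\le\rho_0$. For $0\le x\le n$, let

$$F_x=\min\Big(\gamma N,\ \min_{xb\le j\le N}D_j\Big).$$

This sequence is nondecreasing, with $F_0\le0$ and $F_n=\gamma N$. If $F_x>F_{x-1}$, then $F_{x-1}=D_i$ for some $i$ with $(x-1)b\le i<xb$. Consequently, every increment $F_x-F_{x-1}$ is at most $\rho_0b$.

Call item $x$ *critical* if $F_x-F_{x-1}\ge\rho_0$. If there are $n'$ critical items, summing the increments gives $\gamma nb\le n'\rho_0b+n\rho_0$. By the choice of $b$, we get $n'\ge\delta n$.

We claim that every run shares a slot of every critical item $x$. Take $i$ as above, so that

$$D_i<\gamma N\qquad\text{and}\qquad D_j\ge D_i+\rho_0\ \text{ for all }j\ge xb.\tag{5}$$

Suppose that a run shares no slot of $x$. Let $j\ge xb$ be maximal such that it shares none of the slots $i+1,\dots,j$. Then

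$$S_j\le S_i^*+E_j-E_i=D_i+E_j.\tag{6}$$

If $j=N$, this gives $S_N<\gamma N+g$, contrary to Eq. 4.

Otherwise slot $j+1$ is shared. The intervals $J_{j+1}$ and $J_{j+1}^*$ intersect and have endpoints in $\gamma\mathbb Z$, so $T_j$ is smaller than the right endpoint of $J_{j+1}^*$. Since $s_{j+1}^*>0$, we obtain

$$T_j<T_{j+1}^*+\gamma<T_j^*+\theta+\gamma\le T_j^*+\rho_0.$$

Thus $S_j>S_j^*-\rho_0=D_j+E_j-\rho_0$. Together with Eq. 6 this gives $D_j<D_i+\rho_0$, contrary to Eq. 5. The claim follows.

For each critical item $x$, let $\Lambda_x$ consist of the at most $b$ labels that the greedy run uses on the slots of $x$. These lists do not depend on $t_k$. By the claim, every labeling that supplies the labels of a run respects them. By (N), at most a fraction $p$ of the tests $t_k$ give a nonzero saving. □

We can now finish the proof. For independent uniform tests $t_1,\dots,t_k$, define

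$$\Phi_k=\mathbb E\sum_{z\text{ of height }k}\mathrm{cap}(z,[0,\infty)).$$

Fix $k\ge1$, $z$, and $t_1,\dots,t_{k-1}$. Call a $k$-window *exceptional* for $t_k$ if the second bound of Lemma 5 fails. Lemma 5 and superadditivity give

$$\mathrm{cap}(z,[0,\infty))\le\tfrac12\,\mathrm{cap}^-(z,[0,\infty))+\sum_{J\text{ exceptional}}\mathrm{cap}^-(z,J).$$

The $k$-windows of length $j\gamma N^k$ split into $j$ families of pairwise disjoint windows, and $j\le\rho_0/\gamma$. Hence all $k$-windows split into at most $(\rho_0/\gamma)^2$ such families. Each window is exceptional with probability at most $p$. The last sum therefore has expectation over $t_k$ at most $p(\rho_0/\gamma)^2\,\mathrm{cap}^-(z,[0,\infty))$. Since $p(\rho_0/\gamma)^2=1/6$, summing over $z$ and averaging yields

$$\Phi_k\le\tfrac23\,\Phi_{k-1}.$$

At height 0, at most $(\rho N^K/\gamma+1)(\rho_0/\gamma)\le\rho_0^2N^K/\gamma^2$ windows contain a position of $\sigma$. Each of them spans a walk of cost at most $\rho_0\ell$. By Lemma 3, at most $L$ addresses have a positive saving in it, and each saves at most $\rho_0$. Hence $\Phi_0\le L\rho_0^3N^K/\gamma^2$.

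At height $K$, the whole of $\sigma$ lies in one window of length at most $(\rho+\gamma)N^K$. Since $\sigma$ serves every leaf, the empty address saves at least $\gamma N^K$ in this window, whatever the tests. Therefore

$$\gamma N^K\le\Phi_K\le(2/3)^KL\rho_0^3N^K/\gamma^2,$$

contrary to Eq. 3. Thus $h^*(I)>\rho B$ in case (N).

A planner with ratio $\rho$ would distinguish the two cases. So would a heuristic with $h^*/\rho\le h\le h^*$, by comparing $h(I)$ with $B$. This completes the proof of Theorem 1. □

## 6. Stretch of Selected Roots

We evaluate the threshold on two families, which include the examples of the introduction. In each, the lower bound comes from Lemma 1 with $L\to\infty$. For the upper bound, it suffices to give a random stream $X$ with $\mathbb E\,T(w,X)\le\beta c(w)$ for every loop $w$, because averaging then gives $\alpha\le\beta$.

### 6.1 Two-Way Rings

**Theorem 5** *If $R$ has $q\ge3$ values and unit costs, and contains a Hamiltonian cycle in both directions, then $\alpha(R)=q/2$.*

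**Proof:** Let $X$ go around the cycle forever, in a uniformly chosen direction. If an arc of $w$ takes $j$ steps to match in one direction, it takes $q-j$ steps in the other. Hence $\mathbb E\,T(w,X)=\frac q2c(w)$.

For the lower bound, let $Y$ alternate between the endpoints of a uniformly chosen edge of the cycle. Each value lies on two of the $q$ edges, so $\mathbb E\,\mathrm{prog}(Y,W)\le2c(W)/q$. □

### 6.2 Cacti

A *cactus* is built from one value by repeatedly attaching a new directed cycle at a single existing value. A two-way tree on $q$ values is a cactus with $q-1$ cycles.

**Theorem 6** *If $R$ is a cactus with $k\ge1$ cycles, all of positive cost, then $\alpha(R)=k$.*

**Proof:** Every walk from the tail of an arc to its head uses that arc. Let $Y$ go forever around a uniformly chosen cycle. Its progress on $W$ is at most $\Delta$ plus the cost that $W$ spends on this cycle. Hence $\mathbb E\,\mathrm{prog}(Y,W)\le(c(W)+k\Delta)/k$, and $\alpha(R)\ge k$.

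For the upper bound we use inverse costs as transition weights, as Coppersmith et al. (1993) do on trees. Give each arc of a cycle $Q$ the weight $1/c(Q)$, and let $X$ choose its outgoing arcs in proportion to these weights. The weights form a circulation, so they are proportional to the stationary arc frequencies. The expected cost between consecutive uses of a fixed arc of $Q$ is therefore $k\,c(Q)$.

Between two such uses, $X$ goes around $Q$ exactly once. So $k\,c(Q)$ is also the sum, over the arcs $(x,y)$ of $Q$, of the expected cost of reaching $y$ from $x$. The arcs of any loop $w$ decompose into cycles, and the Markov property gives $\mathbb E\,T(w,X)=k\,c(w)$. □

## 7. Summary

We extended the Tractable Forks theorem from binary roots to a classification of all fixed weighted roots. Assuming P ≠ NP, optimal planning is polynomial precisely when the nontrivial components of the reduced root graph are cycles. For every root, the stretch is the polynomial-time threshold both for the quality of plans and for the accuracy of admissible heuristics. Databases over periodic root walks approach this threshold.

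Some limits should be noted. The constants in Theorem 3 can be large, and we have not evaluated the heuristics empirically. The lower bound uses zero-cost leaf actions, so better ratios may be possible when all actions have unit cost. Finally, when $\alpha(R)>1$, we leave open for which roots the ratio $\alpha(R)$ itself is attainable.
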